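# Sleeping Bandits with Endogenous Action Sets and Adversarial Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sleeping bandits in which the learner's own choices determine what is available next. A play uses up the chosen item, brings a random delivery of new items, and either keeps or clears the rest of the available set. The dynamics are unknown and the rewards are adversarial. This model contains sleeping bandits with i.i.d. action sets and discounted Markov decision processes with stochastic action sets. It also contains Gittins' Markovian bandits and branching bandits, whose state spaces are exponentially large.

For $K$ arms and $T$ episodes of mean length $H$, we give an efficient index algorithm with regret $\tilde O(H^{5/2}\sqrt{KT})$ against the best adaptive policy, with high probability. The dependence on $K$ and $T$ is optimal up to logarithms. To our knowledge, this is the first regret bound for Markovian or branching bandits with adversarial rewards that avoids the size of the state space. Both restrictions of the model are needed: dropping one forces regret $\Omega(\sqrt{2^KT})$, and dropping the other makes the problem NP-hard.

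## 1. Introduction

In the adversarial multiarmed bandit, a learner repeatedly picks one of $K$ arms and sees only the loss of that arm (Auer et al., 2002). In *sleeping bandits*, only some arms are available in each round (Kanade et al., 2009; Kleinberg et al., 2010). The problem is computationally hard when an adversary controls both losses and availabilities (Kanade & Steinke, 2014), so much of the literature takes the available sets to be i.i.d. For that case, Neu & Valko (2014) obtained regret $\tilde O((KT)^{2/3})$ efficiently. Saha, Gaillard & Valko (2020) reached $\tilde O(K^2\sqrt T)$ for independent availabilities and $\tilde O(\sqrt{2^KT})$ for general ones. Schneider & Zimmert (2023) then proved the optimal $\tilde O(\sqrt{KT})$ rate, and van Erven et al. (2025) treated linear action sets.

In the i.i.d. model, availability does not react to the learner. In the motivating applications it usually does. A product is out of stock because it was sold, an arm wears out because it was used, and a job becomes ready because its predecessor was completed. Saha et al. close their paper by pointing to rotting and dying arms. Once plays affect availability, the best policy must plan ahead under dynamics that the learner does not know.

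Two lines of work cover parts of this problem. The first concerns adversarial Markov decision processes (MDPs) with unknown transitions (Jin et al., 2020), where the minimax rate is now known (Li & Tsuchiya, 2026; Zhang, 2026). These bounds are polynomial in the number of states. When unplayed items remain available, the state is the whole available set, and there are exponentially many.

The second concerns Markovian and branching bandits (Gittins, 1979; Whittle, 1981; Weiss, 1988), where index policies are optimal despite the size of the state space. Gast et al. (2022) learn Markovian bandits with *fixed* reward distributions. For $m$ chains of $s$ states each, their efficient worst-case bound is $\tilde O(H^{5/2}s\sqrt{mT})$. They save a factor $H$ in the Bayesian setting or with exponential time, and they prove a lower bound of $\Omega(\sqrt{HmsT})$. Their algorithms plan with estimated mean rewards and do not apply to adversarial ones.

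We show that the $\sqrt{KT}$ rate survives the combination of adversarial rewards, unknown dynamics and persistent items.

**Contributions**

- We formulate a model of endogenous availability that contains i.i.d. sleeping bandits, discounted MDPs, and Markovian and branching bandits (Sec. 2).
- We give an algorithm with regret $\tilde O(H^{5/2}\sqrt{KT})$ (Thm. 4). It stores $2K$ numbers between episodes and never estimates the dynamics. For Markovian bandits, it removes a factor $\sqrt s$ from the efficient worst-case bound of Gast et al. while allowing an adaptive adversary.
- We extend the guarantee to losses that change at every play (Thm. 8).
- We prove that the rate in $K$ and $T$ is optimal, and that neither restriction of the model can be dropped (Thm. 9).

## 2. Problem Statement

**Notation.** Let $[K]=\{1,\dots,K\}$ with $K\ge2$, and let $\mathbf 1(\cdot)$ be the indicator function. An *item* is a copy of an arm. For $v\in\mathbb R^K$ and an item $x$ of arm $i$, we write $v(x)=v(i)$. Logarithmic factors are omitted in $\tilde O(\cdot)$.

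### 2.1 Setup

An available set is a finite set of items, possibly with several copies of one arm. A *batch* consists of between $1$ and $B$ new items. The learner knows $B$ and a real number $H\ge1$. It does not know the law $P_0$ of the initial batch or the laws $P_1,\dots,P_K$ used below. These laws are arbitrary.

There are $T$ episodes. Before episode $t$, an adversary who has seen all earlier episodes chooses $\ell_t\in[0,1]^K$. The episode starts from $S_1\sim P_0$. At step $n=1,2,\dots$:

1. The learner sees $S_n$ and plays an item $x_n\in S_n$, whose arm we call $i_n$. It suffers and observes a loss $y_n\in[0,1]$ with mean $\ell_t(i_n)$.
2. With probability $1/H$, the *outcome* of the play is **stop**, and the episode ends with length $L=n$.
3. Otherwise an outcome in {**keep**, **clear**} and a batch $C$ are drawn jointly from $P_{i_n}$ and revealed. Then
$$S_{n+1}=(S_n\setminus\{x_n\})\cup C\ \text{ after keep},\qquad S_{n+1}=C\ \text{ after clear}.$$

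Means and probabilities are conditional on everything up to the choice of $x_n$. The loss may be correlated with the outcome of the same play. The length $L$ is geometric with mean $H$, which corresponds to the discount factor $1-1/H$. A play that should deliver nothing can deliver an *idle* arm, which has loss $1$ (reward $0$), keeps, and delivers itself.

**I.i.d. availabilities.** The case $H=1$ is the general-availability model of Saha et al. (2020).

**Perishable availabilities.** Let the arms be the state-action pairs of an MDP. Every play clears the set and delivers the actions available at the next state. This gives discounted MDPs with stochastic action sets (Boutilier et al., 2018).

**Persistent availabilities.** If no play clears, items stay until they are used. This is a branching bandit, and it covers stock with random replenishment. A Markovian bandit with $m$ chains of $s$ states is the special case $K=ms$, $B=m$: the available set holds the current state of each chain, and a play delivers the next state of that chain. Arms that wear out or die with use are examples.

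### 2.2 Objective

A *policy* $\pi$ is any rule, possibly randomized, that chooses an available item from the sets, plays and outcomes seen so far in the episode. Let $q^\pi(i)$ be its expected number of plays of arm $i$ in one episode, so that $\sum_iq^\pi(i)=H$.

**Regret definition.** With episodes indexed by $t$,
$$R_T=\sum_{t=1}^T\sum_{n=1}^{L_t}y_{t,n}-\inf_\pi\sum_{t=1}^T\langle q^\pi,\ell_t\rangle .$$
The comparator is evaluated on the available sets that it would itself generate. For $H=1$ and oblivious losses, $\mathbf E[R_T]$ is the regret of Saha et al.

**Remark 1.** With known dynamics, this is online linear optimization over the set of vectors $q^\pi$, which Bertsimas & Niño-Mora (1996) describe for branching bandits. Here that set is unknown, and each $P_i$ may have exponentially many parameters.

## 3. Proposed Algorithm: Episodic Losses

**Algorithm description.** The algorithm maintains a cumulative index $\theta_t\in\mathbb R^K$ and its increment $z_t\in\mathbb R^K$.

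Every batch $C$, including $S_1$, receives a noise variable $\zeta_C$, and every item $x$ receives a noise variable $\xi_x$. These are independent with the Laplace density $\frac\eta2e^{-\eta|w|}$. The *parent* of an item is the item whose play delivered it. For $x\in C$, define the perturbation and the *score*
$$W(x)=W(\text{parent of }x)+\zeta_C+\xi_x,\qquad \nu_\theta(x)=\theta(x)+W(x),\tag{1}$$
where the parent term is $0$ for $x\in S_1$. The *$\theta$-run* is the episode obtained by always playing the available item of lowest score. Ties have probability zero. We write $\mathbf P_\theta$ and $\mathbf E_\theta$ for its law and expectation.

For a step $n\le L$, let $f(n)$ be the first step from $n$ onward whose outcome is not keep. The *bottleneck* $b_n$ is the item of highest score among $x_n,\dots,x_{f(n)}$. Thus $b_L=x_L$, and for $n<L$ either $b_n=x_n$ or $b_n=b_{n+1}$. Given a vector $z$, put
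$$g_n=\frac{z(i_n)}H+\mathbf 1(n<L)\,\big(z(b_n)-z(b_{n+1})\big).\tag{2}$$

> **Algorithm 1: Sleeping-Index**
>
> **Input:** $\eta>0$ and an integer $N\ge H$. Set $\gamma=2\eta HN$.
>
> **Initialize:** $\theta_1=z_1=0$.
>
> **For** $t=1,2,\dots$:
>
> 1. Play the $\theta_t$-run with fresh noise, and observe $y_1,\dots,y_L$.
> 2. Compute $g_1,\dots,g_L$ from (2) with $z=z_t$.
> 3. For every $i\in[K]$, set $\ \tilde z_{t+1}(i)=z_t(i)+\frac1{2N}\sum_{n\le\min(L,N)}\mathbf 1(i_n=i)\,(y_n-g_n)$.
> 4. Update $z_{t+1}=e^{-2\gamma}\,\tilde z_{t+1}$ and $\theta_{t+1}=\theta_t+z_t$.

**Main idea and relation to existing algorithms.** Computing indices from losses requires the dynamics, so we work in the opposite direction. Every index vector $\theta$ defines a vector $c(\theta)$ of *implied losses*. The quantity $g_n$ is an unbiased estimate of the rate at which the implied loss of arm $i_n$ is growing. Step 3 adjusts that rate toward the observed loss.

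Unbiasedness relies on the inherited noise in (1). An item that gets played tends to have low noise, by an amount that depends on its competitors. Its descendants inherit that noise, so the selection effect cancels when they are compared with it. The shrinkage in step 4 then offsets the drift in how often each arm is played, and no importance weights are needed.

Several ingredients are known. Lemma 1 adapts the prevailing-charge proof of Gittins' theorem (Weber, 1992; Dumitriu et al., 2003). Lemma 2 uses the translation argument of Kalai & Vempala (2005). Step 3 is a temporal-difference update (Sutton, 1988). Neu & Valko (2014) reuse old observations while an arm sleeps, and our shrinkage plays the role of implicit exploration (Kocák et al., 2014; Neu, 2015). Levy et al. (2026) obtain a model-free method for adversarial MDPs by normalizing returns over blocks of episodes. The new step here is to make implied losses observable through inherited noise and to track them online.

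### 3.1 Implied Losses

Draw in advance the initial batch, the outcome of every item, the batch $C_x$ of every item $x$ that does not stop, and all the noise. This gives a random forest, which any policy explores. Let $\mathcal T_x$ consist of the outcome of $x$ and of all arms, outcomes and variables $\xi,\zeta$ strictly below $x$, including $\zeta_{C_x}$. None of this is revealed before $x$ is played. Hence, for any policy and any $\theta$-run:

**(F)** Given the past and the choice of $x_n$, the law of $\mathcal T_{x_n}$ depends only on $i_n$.

A *closing path* from $x$ starts at $x$, goes down the forest, and ends at its first item whose outcome is not keep. Almost surely, every item has one. Define
$$\kappa_\theta(x)=\inf_{\text{closing paths from }x}\ \max_{w\text{ on the path}}\nu_\theta(w),\qquad \kappa_\theta(S)=\min_{x\in S}\kappa_\theta(x),$$
$$D_\theta(x)=\begin{cases}\theta(x)&\text{if }x\text{ stops},\\ \kappa_\theta(x)-\kappa_\theta(C_x)&\text{otherwise.}\end{cases}$$

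By (1), changing $W(x)$ shifts the scores of $x$ and all its descendants equally. Therefore **$D_\theta(x)$ depends only on $\theta$, the arm of $x$, and $\mathcal T_x$.** We set
$$c_i(\theta)=\mathbf E[D_\theta(x)]\ \text{ for an item }x\text{ of arm }i,\qquad \Phi(\theta)=\mathbf E[\kappa_\theta(S_1)].$$
These quantities appear only in the analysis. All lemmas are proved in Appendix A.

**Lemma 1 (Implied losses).** *For every $\theta$, the expectations above are finite and:*

(a) *$\Phi(\theta)\le\langle q^\pi,c(\theta)\rangle$ for every policy $\pi$.*

(b) *On the $\theta$-run, $\kappa_\theta(S_n)=\nu_\theta(b_n)$ for $n\le L$, and $D_\theta(x_n)=\nu_\theta(b_n)-\nu_\theta(b_{n+1})$ for $n<L$.*

(c) *Each $c_i(0)$, and also $-\Phi(0)$, is at most $(2+\ln B)/\eta$.*

The *record* of the first $n$ steps of a run lists the initial batch, the items played, their outcomes and batches, and the relative order of the scores of the played items. It takes countably many values. The record of a complete run determines all its bottlenecks.

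**Lemma 2 (Stability).** *For any initial law, any $\theta$, any $z\in[0,H]^K$ and any $n$-step record $\omega$,*
$$e^{-2\eta Hn}\,\mathbf P_\theta(\omega)\le\mathbf P_{\theta+z}(\omega)\le e^{2\eta Hn}\,\mathbf P_\theta(\omega).$$
*The two laws of the complete record are within total variation distance $2\eta H^2$.*

**Lemma 3 (Observable increments).** *For every $\theta$ and $z\in[0,H]^K$ there are numbers $d_i(\theta,z)\le z(i)$ such that, for all $i$ and $n$,*
$$\mathbf E_\theta\big[g_n\mathbf 1(L\ge n,\ i_n=i)\big]=d_i(\theta,z)\,\mathbf P_\theta(L\ge n,\ i_n=i),\tag{3}$$
$$c_i(\theta+z)-c_i(\theta)\le d_i(\theta,z)+2\eta H^3,\tag{4}$$
$$\mathbf E_\theta[z(b_1)]\le\Phi(\theta+z)-\Phi(\theta)+2\eta H^3.\tag{5}$$

### 3.2 Regret Analysis

**Theorem 4 (Sleeping-Index: regret).** *Let $\delta\in(0,1)$ and $\Lambda=\ln(10BK/\delta)$. Take $N=1$ if $H=1$, and $N=\lceil H\ln(3T/\delta)\rceil$ otherwise. Take $\eta=\sqrt{\Lambda/(5HN^2KT)}$. Then, with probability at least $1-\delta$,*
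$$R_T\le13\,H^{3/2}N\sqrt{KT\Lambda}=\tilde O\big(H^{5/2}\sqrt{KT}\big).$$

**Proof.** We use three further lemmas. The first allows Lemmas 2 and 3 to be applied in every episode.

**Lemma 5.** *All the vectors $z_t$ and $\tilde z_{t+1}$ lie in $[0,H]^K$.*

The second says that the implied loss of an arm barely exceeds its true cumulative loss, however rarely the arm is played.

**Lemma 6.** *With probability at least $1-\delta/3$, for all $i\in[K]$,*
$$c_i(\theta_{T+1})\le c_i(0)+\sum_{t=1}^T\ell_t(i)+\frac{\ln(3K/\delta)}{2\eta N}+2\eta H^3T.$$

The third bounds the learner's loss by the growth of $\Phi$.

**Lemma 7.** *With probability at least $1-2\delta/3$, every episode has length at most $N$ and*
$$\sum_{t,n}y_{t,n}\le\Phi(\theta_{T+1})-\Phi(0)+2\eta H^3T+2HNK(1+2\gamma T)+3N\sqrt{\tfrac T2\ln\tfrac3\delta}.$$

Suppose both events hold. If $T<K$, then $R_T\le NT\le N\sqrt{KT}$, so assume $T\ge K$. Lemma 1(a) holds for every vector, in particular for $\theta_{T+1}$. Combining it with Lemmas 1(c), 6 and 7, and using $\sum_iq^\pi(i)=H$, gives
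$$\begin{aligned}R_T\le{}&\frac{(H+1)(2+\ln B)}\eta+\frac{H\ln(3K/\delta)}{2\eta N}+2\eta H^3(H+1)T+8\eta H^2N^2KT\\&+2HNK+3N\sqrt{\tfrac T2\ln\tfrac3\delta}.\end{aligned}$$

The first two terms sum to at most $2H\Lambda/\eta$, because $N\ge H$ and $e^23^{1/4}\le10$. The next two sum to at most $10\eta H^2N^2KT$, because $K\ge2$. With the chosen $\eta$, these four terms total at most $2\sqrt{20}\,H^{3/2}N\sqrt{KT\Lambda}$. The last two total at most $3.5\,H^{3/2}N\sqrt{KT\Lambda}$. Finally, $2\sqrt{20}+3.5<13$. ∎

We also have $R_T\le\sum_tL_t$ and $\mathbf E[(\sum_tL_t)^2]\le2H^2T^2$. By Cauchy–Schwarz, the choice $\delta=1/(2T^2)$ gives the same bound on $\mathbf E[R_T]$, up to an additive $H$.

### 3.3 Computational Complexity and Special Cases

A priority queue implements the run, and one backward pass finds the bottlenecks. An episode therefore takes expected time $\tilde O(K+HB)$. Only $\theta_t$ and $z_t$ are stored between episodes.

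| Setting, with adversarial losses and unknown dynamics | Regret from Thm. 4 |
|---|---|
| Branching bandits with $K$ types | $\tilde O(H^{5/2}\sqrt{KT})$ |
| Markovian bandits with $m$ chains of $s$ states | $\tilde O(H^{5/2}\sqrt{msT})$ |
| Discounted MDPs with $s$ states, $A$ actions and stochastic action sets | $\tilde O(H^{5/2}\sqrt{sAT})$ |
| Sleeping bandits with i.i.d. sets | $O(\sqrt{KT\ln(K/\delta)})$ |

The last row recovers the rate of Schneider & Zimmert (2023). For ordinary finite-horizon MDPs, the bounds of Li & Tsuchiya (2026), Zhang (2026) and Levy et al. (2026) have a better dependence on $H$ than ours.

## 4. Proposed Algorithm: Losses That Change at Every Play

**Setting.** Run the episodes back to back for a total of $M$ plays. After each play, the available set is thus redrawn from $P_0$ with probability $1/H$, and the learner sees when this happens. An oblivious adversary fixes one loss vector $\ell_\tau\in[0,1]^K$ for each play $\tau\in[M]$. A comparator policy restarts at each stop, and the regret is
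$$R'_M=\mathbf E\sum_{\tau=1}^M\ell_\tau(i_\tau)-\inf_\pi\mathbf E^\pi\sum_{\tau=1}^M\ell_\tau(i_\tau).$$

**Main idea.** The algorithm is unchanged. It now tracks a weighted average of each arm's losses over the steps of an episode. By Lemma 2 the weights change slowly, and the random restarts spread them almost evenly over time.

**Theorem 8 (Regret with per-play losses).** *Let $M\ge\max(H,2)$. Tune Alg. 1 as in Thm. 4 with $T=\lceil2M/H+\ln M\rceil$ and $\delta=1/M$. Then*
$$R'_M\le39\,H^{3/2}N\sqrt{KT\Lambda}=\tilde O\big(H^2\sqrt{KM}\big).$$

The proof is in Appendix B.

## 5. Lower Bounds

The model restricts the dynamics in two ways. Deliveries depend only on the arm played, and the other items are either all kept or all cleared. Parts (b) and (c) below show what happens without each restriction.

**Theorem 9.**

(a) *In the model of Sec. 2 with $B=K$, every algorithm has $\mathbf E[R_T]\ge\frac H{20}\min\{T,\sqrt{KT}\}$ on some instance.*

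(b) *Suppose deliveries may depend on the whole available set, and $K\ge4$. Then every algorithm has $\mathbf E[R_T]\ge\frac{H-1}{48}\min\{T,\sqrt{2^KT}\}$ on some instance.*

(c) *Suppose a play of arm $i$ also removes the items of the arms in a given set $\Gamma_i\subseteq[K]$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm guarantees $\mathbf E[R_T]\le\mathrm{poly}(K,H,B)\,T^{1-\epsilon}$ for a fixed $\epsilon>0$.*

Parts (b) and (c) hold even for known, constant losses. The proofs are standard reductions and are given in Appendix C.

## 6. Conclusion and Future Work

Sleeping bandits with adversarial rewards admit efficient $\tilde O(\sqrt{KT})$ regret even when plays consume items and create new ones, up to a polynomial factor in the episode length. In particular, the index structure of Markovian and branching bandits remains useful when the dynamics are unknown and the rewards are adversarial.

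Two questions remain open. Our upper and lower bounds differ by a factor $H^{3/2}$, up to logarithms. We also use the stopping probability to keep $z_t$ bounded, so undiscounted search problems, such as Pandora's box with adversarial costs, are not covered.

# Supplementary

## A. Appendix for Sec. 3

Throughout, $\mathbf E_t$ conditions on everything before episode $t$, including the choice of $\ell_t$.

### A.1 Proof of Lemma 1

We drop the subscript $\theta$ when it is fixed. By the definition of closing paths,
$$\kappa(x)=\max\{\nu(x),\kappa(C_x)\}\ \text{ if }x\text{ keeps},\qquad\kappa(x)=\nu(x)\ \text{ otherwise}.\tag{6}$$
In particular, $\kappa(x)\ge\nu(x)$.

*Integrability and part (c).* Let $\theta=0$, and let $C$ be a batch whose parent has perturbation $w$, with $w=0$ for $S_1$. Then
$$w-\kappa_0(C)\le|\zeta_C|+\max_{x\in C}|\xi_x|.$$
The absolute values are exponential with mean $1/\eta$, so the right side has mean at most $(2+\ln B)/\eta$. For an item $x$ that does not stop, (6) gives $D_0(x)\le(W(x)-\kappa_0(C_x))_+$. For one that stops, $D_0(x)=0$. This proves (c).

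For the other direction, follow the first item of $C$, then the first item of its batch, and so on until the path closes. The expected number of items on this path is at most $H$. So $\kappa_0(C)-w$ is at most a sum of absolute noise values whose mean is at most $2H/\eta$. Thus $\kappa_0(S_1)$ and $D_0(x)$ are integrable. The same holds for every $\theta$, since $\kappa_\theta$ is $1$-Lipschitz in $\theta$ for the sup norm.

*One step.* Let $x\in S$ be played, and let $r=\kappa(S\setminus\{x\})$, with $\kappa(\emptyset)=+\infty$. If $x$ has the lowest score in $S$, then $r\ge\nu(x)$. If $x$ does not stop, let $S'$ be the next available set and let $k=\kappa(C_x)$.

- If $x$ stops or clears, then $\kappa(S)=\min\{r,\nu(x)\}\le\nu(x)$, with equality when $x$ has the lowest score. If $x$ clears, we also have $\kappa(S')=k$ and $D(x)=\nu(x)-k$.
- If $x$ keeps, then $\kappa(S)=\min\{r,\max\{\nu(x),k\}\}$ and $\kappa(S')=\min\{r,k\}$. Their difference is at most $(\nu(x)-k)_+=D(x)$. If $r\ge\nu(x)$, then $\kappa(S)=\max\{\nu(x),\kappa(S')\}$, and the difference equals $(\nu(x)-\min\{r,k\})_+=D(x)$.

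Hence, whenever $x$ does not stop,
$$\kappa(S)-\kappa(S')\le D(x),\quad\text{with equality if }x\text{ has the lowest score in }S.\tag{7}$$

*Part (b).* On the $\theta$-run, $\kappa(S_n)=\max\{\nu(x_n),\kappa(S_{n+1})\}$ after keep, and $\kappa(S_n)=\nu(x_n)$ otherwise. The scores $\nu(b_n)$ satisfy the same backward recursion, so the two sequences agree. The formula for $D(x_n)$ is the equality case of (7).

*Part (a).* Sum (7) along the trajectory of $\pi$, and use $\kappa(S_L)\le\nu(x_L)=D(x_L)+W(x_L)$. This gives
$$\kappa(S_1)\le\sum_{n=1}^LD(x_n)+W(x_L).$$
The policy does not see the noise. Given its trajectory, $W(x_L)$ is therefore a sum of at most $2L$ centered Laplace variables, and $\mathbf E[W(x_L)]=0$. By (F), the sum is absolutely integrable and has expectation $\sum_iq^\pi(i)c_i(\theta)$. ∎

### A.2 Proof of Lemma 2

Condition on the arms and outcomes in the forest, and suppose they are consistent with $\omega$. Let $x_1,\dots,x_n$ be the items played in $\omega$. Apply the following fixed translation to the noise:
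$$\xi_{x_k}\mapsto\xi_{x_k}-z(x_k),\qquad\zeta_{C_{x_k}}\mapsto\zeta_{C_{x_k}}+z(x_k),\qquad k=1,\dots,n.$$
The second shift is omitted if $x_k$ stops. The two shifts cancel on every strict descendant of $x_k$. So $W(x_k)$ decreases by $z(x_k)$, and $W$ is unchanged on all other items.

Now also replace $\theta$ by $\theta+z$. The items $x_1,\dots,x_n$ recover their original scores, and all other scores weakly increase. Thus, if the original noise produces $\omega$ under $\theta$, the translated noise produces $\omega$ under $\theta+z$. The translation moves at most $2n$ coordinates by at most $H$ each, so it multiplies their joint density by at least $e^{-2\eta Hn}$. This proves the lower bound.

For the upper bound, apply the lower bound to the vector $\theta+z$ and the increment $(H,\dots,H)-z$. Adding $H$ to every index does not change the run, so the claim follows.

Finally, summing over complete records,
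$$\sum_\omega\big(\mathbf P_\theta(\omega)-\mathbf P_{\theta+z}(\omega)\big)_+\le\mathbf E_\theta\big[1-e^{-2\eta HL}\big]\le2\eta H^2.\qquad∎$$

### A.3 Proof of Lemma 3

Write $\dot D(x)$ for the derivative of $u\mapsto D_{\theta+uz}(x)$ at $u=0$. Almost surely, the $\theta$-run meets finitely many items, all with distinct scores. For small enough $|u|$, the $(\theta+uz)$-run therefore has the same plays and bottlenecks. Differentiating the identities of Lemma 1(b), and the definition of $D$ at a stop, gives
$$\frac d{du}\kappa_{\theta+uz}(S_1)\Big|_{u=0}=z(b_1),\qquad\dot D(x_n)=\begin{cases}z(b_n)-z(b_{n+1}),&n<L,\\z(i_n),&n=L.\end{cases}\tag{8}$$

Apply (8) to the run that starts from a single item $x$ of arm $i$. It shows that $\dot D(x)$ exists almost surely and equals $z(i)$, $0$ or $z(i)-z(b_2)$. So $\dot D(x)$ is a function of the complete record of that run, with values in $[z(i)-H,\,z(i)]$. This function of the record does not depend on $\theta$. Define $d_i(\theta,z)=\mathbf E[\dot D(x)]$, which is at most $z(i)$.

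*Proof of (3).* Like $D$, the derivative $\dot D(x_n)$ depends on the forest only through $i_n$ and $\mathcal T_{x_n}$. By (F), its mean given the past and the choice of $x_n$ is $d_{i_n}(\theta,z)$. By (2) and (8),
$$g_n-\dot D(x_n)=z(i_n)\big(1/H-\mathbf 1(L=n)\big),$$
which has conditional mean zero.

*Proof of (4).* The map $u\mapsto D_{\theta+uz}(x)$ is $2H$-Lipschitz and is almost surely differentiable at each fixed $u$. By dominated convergence, $u\mapsto c_i(\theta+uz)$ is differentiable with derivative $d_i(\theta+uz,z)$. This derivative is the mean of a fixed function of the record, whose range has length at most $H$. For $u\in[0,1]$, Lemma 2 gives
$$|d_i(\theta+uz,z)-d_i(\theta,z)|\le H\cdot2\eta H^2.$$
The mean value theorem yields (4).

*Proof of (5).* In the same way, $u\mapsto\Phi(\theta+uz)$ has derivative $\mathbf E_{\theta+uz}[z(b_1)]$. Since $z(b_1)\in[0,H]$ is a function of the record, the same estimate applies. ∎

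### A.4 Proof of Lemma 5

Assume by induction that $z_t\in[0,H]^K$. Fix an arm $i$ and put $v=z_t(i)$. Consider a step with $i_n=i$. Then $y_n-g_n$ is the sum of $y_n-v/H$ and a term equal to either $0$ or $z_t(b_{n+1})-v$. Both summands lie in $[-v,H-v]$.

Step 3 adds at most $N$ values $y_n-g_n$, each with weight $1/(2N)$. The total change therefore lies in $[-v,H-v]$, and $\tilde z_{t+1}(i)\in[0,H]$. Step 4 preserves this interval. ∎

### A.5 Proof of Lemma 6

Fix an arm $i$ and define
$$\bar q_t=\sum_{n=1}^N\mathbf P_{\theta_t}(L\ge n,\ i_n=i),\qquad\Delta_t=\ell_t(i)-d_i(\theta_t,z_t).$$
Both are determined before episode $t$, and $\Delta_t\ge-z_t(i)\ge-H$. By Lemma 2,
$$e^{-\gamma}\bar q_t\le\bar q_{t+1}\le e^\gamma\bar q_t.$$
We claim that, with probability at least $1-\delta/(3K)$,
$$\sum_{t=1}^T\Delta_t\ge-\frac H\gamma\ln\frac{3K}\delta.\tag{9}$$

If $\bar q_1=0$, then every $\bar q_t$ is zero. Almost surely $z_t(i)=0$ for all $t$, so $\Delta_t\ge0$ and (9) holds.

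Otherwise every $\bar q_t$ is positive. Let $Y_t=2Nz_t(i)/\bar q_t$, which is nonnegative with $Y_1=0$. By (3),
$$\mathbf E_t[z_{t+1}(i)]=e^{-2\gamma}\Big(z_t(i)+\frac{\bar q_t\Delta_t}{2N}\Big).$$
Since $z_{t+1}(i)\ge0$ and $\bar q_{t+1}\ge e^{-\gamma}\bar q_t$, it follows that
$$\mathbf E_t[Y_{t+1}]\le e^{-\gamma}(Y_t+\Delta_t).$$

Put $\mu=\gamma/H$. We have $1+\mu\Delta_t\le e^{\mu\Delta_t}$ and $e^{\mu\Delta_t+\gamma}\ge1$. Therefore
$$\mathbf E_t[1+\mu e^\gamma Y_{t+1}]\le1+\mu\Delta_t+\mu Y_t\le e^{\mu\Delta_t}\,(1+\mu e^\gamma Y_t).$$
So $(1+\mu e^\gamma Y_{t+1})\exp(-\mu\sum_{s\le t}\Delta_s)$ is a nonnegative supermartingale with initial value $1$. Hence $\mathbf E[\exp(-\mu\sum_{t\le T}\Delta_t)]\le1$, and Markov's inequality gives (9).

To finish, sum (4) over $t$, substitute $d_i(\theta_t,z_t)=\ell_t(i)-\Delta_t$, and use (9) with $H/\gamma=1/(2\eta N)$. Take a union bound over the arms. ∎

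### A.6 Proof of Lemma 7

We have $\mathbf P(L_t>N)=(1-1/H)^N\le\delta/(3T)$. So, with probability at least $1-\delta/3$, no episode is truncated in step 3. Let $G_t=\sum_{n\le L_t}g_{t,n}$. On this event, summing step 3 over arms and episodes gives
$$\begin{aligned}\sum_{t,n}y_{t,n}-\sum_tG_t&=2N\sum_i\sum_{t=1}^T\big(\tilde z_{t+1}(i)-z_t(i)\big)\\&=2N\sum_i\Big(z_{T+1}(i)+(1-e^{-2\gamma})\sum_{t=1}^T\tilde z_{t+1}(i)\Big)\\&\le2HNK(1+2\gamma T).\end{aligned}\tag{10}$$

Within episode $t$, the sum of (2) telescopes:
$$G_t=z_t(b_1)-z_t(i_L)+\frac1H\sum_{n=1}^Lz_t(i_n)\ \in\ [-H,\,H+L].$$
Each play stops with probability $1/H$, so the last two terms cancel in expectation. By (5),
$$\mathbf E_t[G_t]=\mathbf E_t[z_t(b_1)]\le\Phi(\theta_{t+1})-\Phi(\theta_t)+2\eta H^3.$$

The variable $G_t'=\min\{G_t,H+N\}$ lies in an interval of length at most $3N$, and $\mathbf E_t[G'_t]\le\mathbf E_t[G_t]$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/3$,
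$$\sum_tG_t'\le\Phi(\theta_{T+1})-\Phi(0)+2\eta H^3T+3N\sqrt{\tfrac T2\ln\tfrac3\delta}.$$
When $L_t\le N$, we have $G_t'=G_t$. Adding (10) proves the lemma. ∎

## B. Appendix for Sec. 4

**Proof of Theorem 8.** Set $\ell_\tau=0$ for $\tau>M$, and let the algorithm run forever. Let $\mathcal R=13H^{3/2}N\sqrt{KT\Lambda}$, and let $\tau_t$ be the first play of episode $t$. Define
$$\rho_{n,i}(\theta)=\frac{\mathbf P_\theta(L\ge n,\ i_n=i)}{\sum_{k\le N}\mathbf P_\theta(L\ge k,\ i_k=i)},\qquad\bar\ell_t(i)=\sum_{n\le N}\rho_{n,i}(\theta_t)\,\ell_{\tau_t+n-1}(i),$$
with $0/0=0$. The vector $\bar\ell_t\in[0,1]^K$ is determined before episode $t$.

*Reduction to Theorem 4.* The means of the losses enter the proof of Thm. 4 only through the formula for $\mathbf E_t[z_{t+1}(i)]$ in A.5. That formula now holds with $\bar\ell_t$ in place of $\ell_t$, and hence so does the theorem.

The first $T$ episodes fail to cover $M$ plays only if at least $T$ of the first $M-1$ plays stop. By a Chernoff bound, this has probability at most $e^{(e-1)M/H-T}\le1/M$. The total loss is at most $M$, so for every policy $\pi$,
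$$\mathbf E\sum_{\tau\le M}\ell_\tau(i_\tau)\le\sum_iq^\pi(i)\,\mathbf E\sum_{t\ge1}\bar\ell_t(i)+\mathcal R+2.\tag{11}$$

*The weight of each loss.* Let $\sigma_s$ indicate that an episode starts at play $s$, and let $\theta^{(s)}$ be the index vector used at play $s$. The coefficient of $\ell_\tau(i)$ in $\mathbf E\sum_t\bar\ell_t(i)$ is
$$w_\tau(i)=\sum_{n\le\min(N,\tau)}\mathbf E\big[\sigma_{\tau-n+1}\,\rho_{n,i}(\theta^{(\tau-n+1)})\big].$$
The early coefficients satisfy $\sum_{\tau\le N}w_\tau(i)\le\mathbf E\sum_{s\le N}\sigma_s\le1+N/H$.

Now let $\tau>N$. By Lemma 2, one update multiplies $\rho_{n,i}$ by at most $e^{2\gamma}$. Hence $\rho_{n,i}(\theta^{(\tau-n+1)})\le e^{2\gamma N}\rho_{n,i}(\theta^{(\tau-N)})$. Given $\theta^{(\tau-N)}$, each $\sigma_{\tau-n+1}$ with $n\le N$ has mean $1/H$. Since $\sum_{n\le N}\rho_{n,i}\le1$, we get $w_\tau(i)\le e^{2\gamma N}/H$.

Put $V=\frac1H\sum_{\tau\le M}\langle q^\pi,\ell_\tau\rangle$, so that $V\le M$. Then (11) bounds the learner's expected loss by
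$$e^{2\gamma N}V+H+N+\mathcal R+2.$$

*The comparator.* Let $q_n^\pi(i)$ be the probability that $\pi$ plays arm $i$ at step $n$ of an episode. Its probability of playing $i$ at play $\tau$ is at least $\frac1H\sum_{n\le\tau}q_n^\pi(i)$. Also, $\sum_i\sum_{n>\tau}q_n^\pi(i)=H(1-1/H)^\tau$. Its expected total loss is therefore at least $V-H$.

*Conclusion.* If $2\gamma N\le1$, then $e^{2\gamma N}\le1+4\gamma N$, and
$$R'_M\le\mathcal R+4\gamma NM+2H+N+2.$$
If $2\gamma N>1$, this inequality holds trivially because $R'_M\le M$. Since $M\le HT/2$, we have $4\gamma NM\le4\eta H^2N^2T\le\mathcal R$. Also $2H+N+2\le5N\le\mathcal R$. Thus $R'_M\le3\mathcal R$. ∎

## C. Appendix for Sec. 5

**Proof of Theorem 9(a).** Let $S_1$ contain one item of each arm. Let every arm clear and deliver one copy of itself, and let $y_n=\ell_t(i_n)$. An episode then reveals only the loss of its first arm, and its expected cost is $H$ times that loss. Theorem 5.1 of Auer et al. (2002) gives a distribution over loss sequences in $[0,1]^K$ on which every bandit algorithm has expected regret at least $\frac1{20}\min\{T,\sqrt{KT}\}$. Multiplying by $H$ proves the claim. ∎

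**Proof of Theorem 9(b).** Arm $4$ has loss $1$, and all other arms have loss $0$. Every play that does not stop clears. The initial set is $\{1,2\}\cup U$, where $U$ is uniform among the $J=2^{K-4}$ subsets of $\{5,\dots,K\}$. Arms $3$ and $4$ deliver themselves, and arms $5,\dots,K$ deliver arm $4$.

For each $U$, choose a good arm $a_U\in\{1,2\}$ uniformly and independently. Let $\varepsilon=\frac16\min\{1,\sqrt{J/T}\}$. On the set $\{1,2\}\cup U$, the good arm delivers arm $3$ with probability $\frac12+\varepsilon$, and the other arm of $\{1,2\}$ does so with probability $\frac12-\varepsilon$. Otherwise they deliver arm $4$. Any first play other than $a_U$ has expected regret at least $2\varepsilon(H-1)$.

Fix an episode. Condition on its set $U$ and on all $a_{U'}$ with $U'\ne U$. On average, at most $T/J$ earlier episodes had the same $U$. By the chain rule, the Kullback–Leibler divergence between the laws of the history under the two values of $a_U$ is at most
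$$\frac TJ\cdot2\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le\frac{16\varepsilon^2T}J<\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. So the first play differs from $a_U$ with probability at least $1/4$. Summing over episodes, the expected regret averaged over $(a_U)$ is at least
$$\frac{\varepsilon(H-1)T}2\ge\frac{H-1}{48}\min\{T,\sqrt{2^KT}\}.\qquad∎$$

**Proof of Theorem 9(c).** Take a graph on $K-1$ vertices with independence number $\alpha$. Make each vertex an arm of loss $0$, and add an idle arm of loss $1$. Set $H=B=K$, and start with one item of each arm. Every play delivers one idle item, and playing a vertex removes its neighbors. The vertices played in an episode thus form an independent set, and the episode's loss is $L$ minus their number.

The best policy plays $\min\{L,\alpha\}$ vertices. Let $p_t$ be the probability that the learner plays $\alpha$ vertices in episode $t$. Its expected number of vertex plays in that episode is at most $\mathbf E[\min\{L,\alpha-1\}]+p_t$. Since $\mathbf P(L\ge\alpha)\ge(1-1/K)^{K-1}\ge1/e$,
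$$\mathbf E[R_T]\ge T/e-\sum_{t=1}^Tp_t.$$

The assumed guarantee gives $\mathbf E[R_T]\le T/6$ for some $T=\mathrm{poly}(K)$, and then some $p_t$ exceeds $1/5$. Simulate the $T$ episodes, aborting after $20HT$ plays, which happens with probability at most $1/20$. Output the largest set of vertices played in one episode. This finds a maximum independent set in polynomial time with probability at least $3/20$, which implies $\mathrm{NP}=\mathrm{RP}$. ∎
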